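Claude

*Autonomous unpublished manuscript*

Research Article

# Hardness of Expected Residual Minimization for Well-Conditioned Stochastic $P$-Matrix Complementarity Problems

The stochastic $P$-property makes the solution of a stochastic linear complementarity problem unique when it exists. In this paper, we ask whether it also makes the solution computable. For finitely many scenarios, we first define a condition number $\kappa$, which is finite exactly for stochastic $P$-matrices and controls a two-sided global error bound for the expected residual. With one scenario, problems with bounded $\kappa$ can be solved in polynomial time. We then prove that, with two scenarios and $\kappa$ bounded by a sufficiently large absolute constant, it is NP-hard under randomized reductions to distinguish a solvable problem from one whose normalized expected residual everywhere exceeds a positive constant. More generally, inverting any injective Boolean circuit reduces to such a problem. Finally, for $\kappa\le 3$ and any finite number of scenarios, we minimize the expected residual within a constant factor in polynomial time.

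## 1. Introduction

Given matrices $M(\omega)\in\mathbf R^{n\times n}$ and vectors $q(\omega)\in\mathbf R^n$ depending on a random scenario $\omega\in\Omega$, the stochastic linear complementarity problem (SLCP) asks for one vector $x$ with

$$x\ge0,\quad F(x,\omega):=M(\omega)x+q(\omega)\ge0,\quad x^TF(x,\omega)=0\quad\text{a.s.}\tag{1}$$

With a single scenario, this is the linear complementarity problem (LCP) [1].

System (1) is overdetermined, so it is usually replaced by a deterministic model. The expected value (EV) model [2] solves the LCP with averaged data. The expected residual minimization (ERM) model of Chen and Fukushima [3] is

$$\min_{x\ge0}\ \theta(x):=\mathbf E\big[\|\Phi(x,\omega)\|^2\big],\qquad \Phi(x,\omega):=\min\{x,F(x,\omega)\}.\tag{2}$$

The zeros of $\theta$ are the solutions of (1). Using the Fischer-Burmeister function in place of "min" changes $\theta$ by at most an absolute factor [4].

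Much of the theory of (2) seeks conditions under which minimizers exist and a small residual implies a small error. Such conditions include stochastic $R_0$ matrices [5], monotone mean matrices [6], and stochastic $P$-matrices [7]. Luo and Lu [8] extend the last notion to nonlinear functions, study boundedness and robustness of ERM solutions, and propose a derivative-free method for finding stationary points. This leaves a basic question. If the solution is unique and the residual measures the distance to it accurately, can the solution be found efficiently?

For one scenario the answer is yes. The LCP is NP-complete for $P_0$-matrices, but interior point methods solve it in polynomial time for well-conditioned $P$-matrices [9]. Even without a bound on the conditioning, the $P$-matrix LCP is not NP-hard unless NP = coNP [10], and it belongs to the class UEOPL [11].

We show that for two scenarios the answer is no, unless NP = RP. Our hard instances have an absolute constant $c>0$ such that, for *every* right-hand side for which (1) has a solution $x^*$,

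$$c\,\|x-x^*\|\le\sqrt{\theta(x)}\le\sqrt2\,\|x-x^*\|\qquad\text{for all }x.\tag{3}$$

One scenario matrix is a fixed triangular 0-1 matrix and the other is an orthogonal projection, so both are $P_0$-matrices. Nevertheless, with $\|q(\omega)\|\le1$, even locating $x^*$ to a small constant accuracy is NP-hard under randomized reductions.

Hardness in the presence of uniqueness goes back to Valiant and Vazirani [12]. The closest discrete result known to us is Paradise's hardness theorem for stable formulas [13], whose nearly satisfying assignments are close to satisfying ones. That property concerns a single instance. The stochastic $P$-property concerns all right-hand sides at once, and thus all real directions at all scales. Our main tool is therefore a probabilistically checkable proof for *differences* of solutions, multiplied by an unknown real factor. Its algebraic ingredients are standard: low-degree testing, curves, and composition [14, 15], certificates of vanishing on a grid [16], and local decoding in composition [17]. Orthogonal projections are also used to impose consistency constraints in [18]. The new part is the homogeneous test by complementarity conditions and its analysis.

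In what follows, $\Omega$ is finite and every scenario has positive probability. In algorithmic statements, all data are rational and listed explicitly. Norms are Euclidean unless another is specified. We write $\delta_a$ for the coordinate vector with index $a$, and $\mathbf E$ with a subscript for an average over that index.

Section 2 defines the condition number. Section 3 constructs the tests for differences, and Section 4 derives the hardness theorem from them. Section 5 gives a polynomial-time method for condition numbers at most 3, and Section 6 concludes.

## 2. Condition Number of a Stochastic $P$-Matrix

*Definition 1* (see [7, 8]). $M(\cdot)$ is a stochastic $P$-matrix if for every $d\ne0$ there is an index $i$ such that $d_i(M(\omega)d)_i>0$ with positive probability.

The index may depend on $d$, as it does in the proofs of [8]. Proposition 7 of [8] asserts that some scenario must then be a $P$-matrix. The two scenarios $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$ show that this fails. Corollary 13 will show that no efficient reduction to $P$-matrix LCPs can replace it unless the polynomial hierarchy collapses.

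Let $\mu(s,t)$ be the distance from $0$ to the segment with endpoints $s$ and $t$. Thus $\mu(s,t)=\min\{|s|,|t|\}$ if $st>0$, and $\mu(s,t)=0$ otherwise. The number $\min\{s,t\}-\min\{s',t'\}$ lies between $s-s'$ and $t-t'$, so

$$\mu(s-s',t-t')\le|\min\{s,t\}-\min\{s',t'\}|\le\max\{|s-s'|,|t-t'|\}.\tag{4}$$

The description of $\mu$ as a distance also gives

$$|\mu(s,t)-\mu(s',t')|\le\max\{|s-s'|,|t-t'|\}.\tag{5}$$

*Definition 2.* The condition number of $M(\cdot)$ is $\kappa:=\beta/\alpha\in[1,\infty]$, where $0\le\alpha\le1\le\beta$ are given by

$$\alpha^2:=\min_{\|d\|=1}\mathbf E\sum_i\mu\big(d_i,(M(\omega)d)_i\big)^2,\qquad
\beta^2:=\max_{\|d\|=1}\mathbf E\sum_i\max\big\{d_i^2,(M(\omega)d)_i^2\big\}.\tag{6}$$

**Proposition 3.** *$M(\cdot)$ is a stochastic $P$-matrix if and only if $\kappa<\infty$. The numbers $\alpha$ and $\beta$ are the best constants such that, for all $q(\cdot)$, $x$, and $y$,*

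$$\alpha\|x-y\|\le\big(\mathbf E\|\Phi(x,\omega)-\Phi(y,\omega)\|^2\big)^{1/2}\le\beta\|x-y\|.\tag{7}$$

*In particular, $\alpha\|x-x^*\|\le\sqrt{\theta(x)}\le\beta\|x-x^*\|$ whenever $x^*$ solves (1).*

*Proof.* The first assertion follows from compactness of the unit sphere, and (7) follows from (4). Put $d=x-y$. As $q_i(\omega)$ varies, $\Phi_i(x,\omega)-\Phi_i(y,\omega)$ takes every value between $d_i$ and $(M(\omega)d)_i$. The entries $q_i(\omega)$ can be chosen independently, so both constants are attained. □

Suppose that there is one scenario and $\kappa<\infty$. The positive terms $d_i(Md)_i$ sum to at least $\alpha^2\|d\|^2$, and the negative ones sum to at least $-\beta^2\|d\|^2$. Hence $M$ is a $P_*(\tau)$-matrix with $1+4\tau=\kappa^2$. For bounded $\kappa$, the LCP is then solvable in polynomial time by [9].

## 3. Testers for Differences of Solutions

By (4), the function $\mu$ vanishes on the difference of two complementary pairs. We now build systems with a robust converse: any vector on which $\mu$ nearly vanishes is close to a multiple of the difference of two intended solutions.

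*Definition 4.* A *tester* for a nonempty finite set $\Sigma$ consists of

(i) a real coordinate space $\mathcal E$, with a weighted Euclidean norm whose weights are rational;

(ii) points $e(a)\in\mathcal E$ for $a\in\Sigma$;

(iii) finitely many *tests* $(U_i,V_i)$ with rational weights $w_i>0$, where $U_i,V_i$ are rational affine functions on $\mathcal E$ and $\min\{U_i(e(a)),V_i(e(a))\}=0$ for all $a\in\Sigma$.

Denoting linear parts by $U_i^\circ,V_i^\circ$, we set

$$\nu(d)^2:=\sum_iw_i\,\mu(U_i^\circ d,V_i^\circ d)^2,\qquad
\mathcal D:=\{\lambda(e(a)-e(b)):\lambda\ge0,\ a,b\in\Sigma\}.\tag{8}$$

If $\Sigma\subseteq\mathbb F^J$ is a set of strings over a finite field, a *reader* is a rational linear map $R:\mathcal E\to(\mathbf R^{\mathbb F})^J$ with $(Re(a))_j=\delta_{a_j}$. Its values are measured by $\|Rz\|^2=\mathbf E_j\|(Rz)_j\|^2$.

An affine equation $U(z)=0$ is represented by the test $(U,U)$. It contributes $(U^\circ d)^2$, times its weight, to $\nu(d)^2$. A vector equation is imposed coordinatewise with the same weight. Constructing a tester means listing its norm, tests, weights, and reader. The points $e(a)$ need not be listed.

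*Definition 5.* A family of testers, each labelled by an integer $N$, is *sound* if the following conditions hold.

(T1) For a constant $C$ common to the family,
$$\|e(a)\|\le C,\qquad \sum_iw_i\big(U_i(z)^2+V_i(z)^2\big)\le C(1+\|z\|^2),$$
and $\|R\|\le C$ if there is a reader. Moreover, $\|e(a)-e(b)\|\ge1$ for $a\ne b$.

(T2) For every $\varepsilon>0$ there are $K$ and $N_0$ such that all testers with $N\ge N_0$ satisfy
$$\operatorname{dist}(d,\mathcal D)\le\varepsilon\|d\|+K\nu(d)\qquad\text{for all }d.\tag{9}$$

By homogeneity, (T2) is equivalent to the following statement: along every sequence of testers and vectors with $N\to\infty$, $\|d\|=1$, and $\nu(d)\to0$, we have $\operatorname{dist}(d,\mathcal D)\to0$. We verify it in this form, and $o(1)$ refers to such a sequence. The labels play no role in the first two lemmas.

**Lemma 6.** *Every nonempty finite set $X$ has a tester with $\mathcal E=\mathbf R^X$ and $e(a)=\delta_a$, constructible in time polynomial in $|X|$. These testers form a sound family.*

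*Proof.* Let $\Psi$ be a list of maps $\psi:X\to\mathbf Z_3$ whose values are uniform and 10-wise independent. A list of polynomial length is obtained by embedding $X$ in a field of characteristic 3 and taking the traces of all polynomials of degree at most 9. For $c\in\mathbf Z_3$, put

$$U_{\psi,c}(z):=\frac13+\sum_az_a\Big(\mathbf 1[\psi(a)=c]-\frac13\Big).\tag{10}$$

The tests are $(U_{\psi,c},U_{\psi,c+1})$, each with weight $1/|\Psi|$. They hold at $\delta_a$, because $U_{\psi,c}(\delta_a)=\mathbf 1[\psi(a)=c]$.

Let $\zeta$ be a primitive cube root of unity, $\chi_a:=\zeta^{\psi(a)}$, and $Y:=\sum_ad_a\chi_a$. The numbers $y_c:=U^\circ_{\psi,c}d$ satisfy

$$y_c=\tfrac23\operatorname{Re}(\zeta^{-c}Y),\qquad y_0y_1y_2=\tfrac2{27}\operatorname{Re}(Y^3).\tag{11}$$

Since $\mathbf E_\psi|Y|^2=\|d\|^2$, condition (T1) holds.

Now let $\|d\|=1$ and $\nu(d)=o(1)$. Among three nonzero numbers, two have the same sign. Hence $y_*:=\min_c|y_c|$ satisfies $\mathbf E_\psi y_*^2\le\nu(d)^2$. By (11), $(\operatorname{Re}Y^3)^2=O(y_*|Y|^5)$. Khinchin's inequality and 10-wise independence give $\mathbf E_\psi|Y|^{10}=O(1)$. The Cauchy-Schwarz inequality therefore yields $\mathbf E_\psi(\operatorname{Re}Y^3)^2=o(1)$.

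Distinct characters of $\mathbf Z_3^X$ involving at most three coordinates are orthonormal on $\Psi$. In the expansion of $\operatorname{Re}Y^3$, the constant term is $\sum_ad_a^3$. For distinct $a,b,c$, the coefficient of $\chi_a\chi_b\chi_c$ is $3d_ad_bd_c$. Consequently,

$$\sum_ad_a^3=o(1),\qquad\sum_{a,b,c\ \text{distinct}}d_a^2d_b^2d_c^2=o(1).\tag{12}$$

The first relation excludes $|X|=1$. Let $d_a,d_b$ be two entries of largest modulus, and put $t=1-d_a^2-d_b^2$. The second sum in (12) is the probability that three independent draws from the distribution $(d_c^2)_c$ are distinct, which is at least $t^2$. Thus $t=o(1)$. The first relation now gives $d_a^3+d_b^3=o(1)$, so $d_a+d_b=o(1)$. Hence $\operatorname{dist}(d,\mathcal D)=o(1)$. □

For a set of strings, the obvious reader on $\mathbf R^\Sigma$ can have a large norm. The next lemma supplies a bounded one.

**Lemma 7.** *Every explicitly listed nonempty set $\Sigma\subseteq\mathbb F^J$ has a tester with a reader, constructible in time polynomial in $|\Sigma|$, $|J|$, and $|\mathbb F|$. These testers form a sound family.*

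*Proof.* Take $\Psi$ as above for $X=\Sigma$. A vector $z$ has one block $z^0\in\mathbf R^\Sigma$ and a block $z^{j,\psi}\in\mathbf R^{\mathbb F\times\mathbf Z_3}$ for every $j\in J$ and $\psi\in\Psi$. Define

$$\|z\|^2:=\|z^0\|^2+\mathbf E_{j,\psi}\|z^{j,\psi}\|^2,\qquad e(a):=\big(\delta_a,(\delta_{(a_j,\psi(a))})_{j,\psi}\big).$$

Apply the tests of Lemma 6 to every block, multiplying their weights by the weight of that block in the norm. Let $\Theta$ be the projection of $\mathbf R^{\mathbb F\times\mathbf Z_3}$ that subtracts the mean over $\mathbf Z_3$ in each row $s\in\mathbb F$. Add the equations

$$\Theta z^{j,\psi}=\sum_az_a^0\,\Theta\delta_{(a_j,\psi(a))}\tag{13}$$

with weight $1/(|J||\Psi|)$. The summands on the right have mean zero and are pairwise independent. The right side thus has mean square norm $\frac23\|z^0\|^2$. The reader $(Rz)_j(s):=\mathbf E_\psi\sum_cz^{j,\psi}(s,c)$ has norm at most $\sqrt3$. This proves (T1).

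Let $\Gamma$ be the set of nonnegative multiples of the vectors $\delta_{(s,c)}-\delta_{(s',c')}$ with $(s,c)\ne(s',c')$. We claim that, for an absolute constant $C$,

$$\|y-y'\|\le C\|\Theta y-\Theta y'\|\qquad\text{for }y,y'\in\Gamma.\tag{14}$$

Indeed, $\Theta\delta_{(s,c)}=\delta_s\otimes v_c$, where $v_0,v_1,v_2$ are the vertices of an equilateral triangle centered at $0$. The six vectors $\pm v_c$ have different directions, and so do the six vectors $v_c-v_{c'}$ with $c\ne c'$. Therefore $\Theta$ maps distinct rays of $\Gamma$ onto distinct rays. A pair of rays involves at most four rows, so there are only finitely many configurations up to relabelling. This gives (14).

Let $\|d\|=1$ and $\nu(d)=o(1)$. By (9) for the testers of Lemma 6, $d^0=\lambda(\delta_a-\delta_b)+o(1)$ for some $\lambda\ge0$ and $a,b\in\Sigma$. Likewise, $\mathbf E_{j,\psi}\|d^{j,\psi}-y^{j,\psi}\|^2=o(1)$ for suitable $y^{j,\psi}\in\Gamma$. The equations (13) then give

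$$\mathbf E_{j,\psi}\big\|\Theta\big(y^{j,\psi}-\lambda(\delta_{(a_j,\psi(a))}-\delta_{(b_j,\psi(b))})\big)\big\|^2=o(1).$$

By (14), $d=\lambda(e(a)-e(b))+o(1)$. □

We next treat sets described by circuits. An arithmetic circuit over a prime field $\mathbb F=\mathbb F_p$ has input wires indexed by $J$, gates computing a product or an affine function of two earlier wires, and some output wires. It *accepts* the set $\Sigma\subseteq\mathbb F^J$ of inputs for which all outputs vanish.

**Lemma 8.** *Let the circuit have at most $h^r$ wires, where $h\ge2$ and $r\ge1$. Put $D:=5hr$ and $k:=D^2$, and assume $p\ge D^4$. There are polynomials $f_a$ ($a\in\Sigma$) on $\mathbb F^{3r+1}$ of degree at most $D$, points $\xi_j$ ($j\in J$) with $f_a(\xi_j)=a_j$, and a check for each $\xi\in\mathbb F^{3r+1}$, with the following properties.*

*(a) The check at $\xi$ is a system of equations of degree at most two in the values of a function at $k-1$ points. It can be written down in time $p^{O(r)}$, and it has size $p^{O(1)}$.*

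*(b) Every $f_a$ passes every check.*

*(c) A polynomial of degree at most $D$ that passes more than half of the checks equals $f_a$ for some $a\in\Sigma$.*

*Proof.* Index the wires by $H^r$, where $H=\{0,\dots,h-1\}$, and require unused wires to be zero. A function $A:H^r\to\mathbb F$ lists the wire values of an accepted input exactly when

$$G_A(\eta):=c_0(\eta)+\sum_{i=1}^3c_i(\eta)A(\eta^i)+c_4(\eta)A(\eta^1)A(\eta^2)\tag{15}$$

vanishes for all $\eta=(\eta^1,\eta^2,\eta^3)\in H^{3r}$. Here the coefficients encode each gate at the triple formed by its inputs and output, and each zero condition at a diagonal triple. They vanish at all other triples. Extend $A$ and the $c_i$ to polynomials of degree less than $h$ in each variable.

Let $Z(t):=\prod_{s\in H}(t-s)$, and denote the scalar coordinates of $\eta$ by $\eta_1,\dots,\eta_{3r}$. Successive division shows that $G_A$ vanishes on $H^{3r}$ if and only if

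$$G_A=\sum_{i=1}^{3r}Z(\eta_i)Q_i,\qquad\deg_{\eta_j}Q_i<h\ \text{ for }j<i.\tag{16}$$

The division gives $\deg Q_i\le5r(h-1)$. The $Q_i$ are unique: if the sum in (16) is zero, comparison of degrees in $\eta_1$ gives $Q_1=0$, comparison in $\eta_2$ then gives $Q_2=0$, and so on.

For $a\in\Sigma$, let $f_a(\eta,s)$ be the polynomial of degree at most $3r$ in $s$ with $f_a(\eta,0)=A(\eta^1)$ and $f_a(\eta,i)=Q_i(\eta)$. Its total degree is at most $D$. Let $\xi_j$ be the index of the $j$th input wire, followed by zeros.

Write $\Delta$ for a forward difference. The check of $f$ at $\xi=(\eta,s)$ consists of

$$\begin{gathered}
\Delta_s^{3r+1}f(\eta,s)=0,\qquad f(\eta,0)=f(\eta^1,0,0,0),\\
\Delta_{\eta_j}^hf(\eta,i)=0\quad(i=0\ \text{ or }\ 1\le j<i\le3r),\\
G_A(\eta)=\sum_iZ(\eta_i)f(\eta,i),\quad\text{where }A:=f(\cdot,0,0,0).
\end{gathered}\tag{17}$$

It reads at most $3r(3r+1)(h+1)+6r+7<k$ points, and we pad this list to length $k-1$. Properties (a) and (b) follow.

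If $\deg f\le D$, each equation in (17) has degree at most $3D<p/2$ in $\xi$. If it holds at more than half of the points, it holds identically, by the Schwartz-Zippel lemma. Since $p>D$, the vanishing of an $l$th difference means that the degree in that variable is less than $l$. Thus $A$ encodes an accepted input $a$, and uniqueness in (16) gives $f=f_a$. □

We use the low-degree test in the following form.

**Theorem 9** (see [15]). *There are absolute constants $C_1,\varepsilon_1>0$ with the following property. Let $|\mathbb F|\ge C_1D^3$ and $f:\mathbb F^l\to\mathbb F$. Suppose that univariate polynomials $g_{y,y'}$ of degree at most $D$ satisfy $g_{y,y'}(t)=f(y+ty')$ for all but a fraction $\varepsilon<\varepsilon_1$ of the triples $(y,y',t)\in\mathbb F^l\times\mathbb F^l\times\mathbb F$. Then $f$ agrees with a polynomial of total degree at most $D$ outside a fraction $2\varepsilon$ of $\mathbb F^l$.*

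In the setting of Lemma 8, put $T:=\mathbb F\setminus\{1,\dots,k\}$. A random *view* $B$ consists of a polynomial curve $\gamma_B$ and a set of admissible univariate polynomials. To generate it, choose $y,y'\in\mathbb F^{3r+1}$ independently and uniformly. Then choose one of the following two types with equal probability.

*Line.* Put $\gamma_B(t)=y+ty'$. All polynomials of degree at most $D$ are admissible.

*Checking curve.* Choose $\xi\in\mathbb F^{3r+1}$ and $j\in J$ uniformly. Let $\gamma_0$ be the curve of degree less than $k$ that visits the points of the check at $\xi$ at times $1,\dots,k-1$ and visits $\xi_j$ at time $k$. Put
$$\gamma_B(t)=\gamma_0(t)+(y+ty')\prod_{i=1}^k(t-i).$$
A polynomial $g$ is admissible if $\deg g\le D(k+1)$ and the values $g(1),\dots,g(k-1)$ satisfy the check.

Identify an admissible $g$ with the string $(g(t))_{t\in T}$ followed by $|T|$ copies of $g(k)$. Let $\Sigma_B$ be the set of these strings. The views have three properties.

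(V1) $f_a\circ\gamma_B\in\Sigma_B$ for all $a\in\Sigma$.

(V2) For distinct $t,t'\in T$, the points $\gamma_B(t)$ and $\gamma_B(t')$ are independent and uniform.

(V3) Distinct admissible polynomials agree on at most a fraction $2D^3/(p-k)=O(1/D)$ of $T$.

**Lemma 10.** *Consider a labelled family of circuits as in Lemma 8, with nonempty accepted sets $\Sigma$, such that $D\to\infty$ as $N\to\infty$. If the sets $\Sigma_B$ have a sound family of testers with readers, then so do the sets $\Sigma$. The tester for $\Sigma$ is constructible in time polynomial in $p^r$ and the total size of the testers for its views.*

*Proof.* A vector $z$ has a block $z_\xi\in\mathbf R^{\mathbb F}$ for every point and a block $z_B\in\mathcal E_B$ for every view. Define

$$\|z\|^2:=\mathbf E_\xi\|z_\xi\|^2+\mathbf E_B\|z_B\|^2,\qquad e(a):=\big((\delta_{f_a(\xi)})_\xi,(e_B(f_a\circ\gamma_B))_B\big).$$

Use the tests of every view, with their weights multiplied by its probability. Add the equations

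$$z_{\gamma_B(t)}=(R_Bz_B)_t,\qquad t\in T,\tag{18}$$

weighted by the probability of $(B,t)$, where $t$ is uniform. The right side refers to the first half of the string. To define $(Rz)_j$, average the second half of $R_Bz_B$ over its positions and over the checking curves with index $j$. This is a bounded reader by Jensen's inequality. The other upper bounds in (T1) follow from those for the views and from (V2). Distinct $f_a$ differ at more than half of the points, which gives $\|e(a)-e(b)\|\ge1$.

For (T2), let $\|d\|=1$ and $\nu(d)=o(1)$. Applying (9) in each view and averaging, we obtain $\lambda_B\ge0$ and $g_B^+,g_B^-\in\Sigma_B$ with

$$\mathbf E_B\big\|d_B-\lambda_B\big(e_B(g_B^+)-e_B(g_B^-)\big)\big\|^2=o(1).\tag{19}$$

We take $\lambda_B=0$ if $g_B^+=g_B^-$. Then (T1) gives $\mathbf E_B\lambda_B^2=O(1)$. Since the readers are bounded, (18) and (19) imply

$$\mathbf E_{B,t}\big\|d_{\gamma_B(t)}-\lambda_B\big(\delta_{g_B^+(t)}-\delta_{g_B^-(t)}\big)\big\|^2=o(1).\tag{20}$$

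We first show that the factors $\lambda_B$ are nearly equal. Put $\rho(\xi):=\|d_\xi\|/\sqrt2$ and $\lambda:=\mathbf E_\xi\rho(\xi)\le1$. By (20) and (V3),

$$\mathbf E_{B,t}|\rho(\gamma_B(t))-\lambda_B|^2=o(1).$$

Compare two distinct random times in the same view. By (V2), we get $\mathbf E_{\xi,\xi'}|\rho(\xi)-\rho(\xi')|^2=o(1)$ for independent uniform $\xi,\xi'$. Hence

$$\mathbf E_\xi|\rho(\xi)-\lambda|^2=o(1),\qquad\mathbf E_B|\lambda_B-\lambda|^2=o(1).\tag{21}$$

By (19) and (21), $1=\|d\|^2\le O(\lambda^2)+o(1)$. Thus $\lambda$ stays bounded away from zero.

We now recover two accepted inputs. Let $\tilde f^+(\xi)$ and $\tilde f^-(\xi)$ be indices of a largest and a smallest entry of $d_\xi$. For all but a fraction $o(1)$ of the pairs $(B,t)$, we have $\lambda_B\ge\lambda/2$ and $g_B^+(t)\ne g_B^-(t)$, and the norm in (20) is less than $\lambda/4$. For these pairs,

$$\tilde f^\pm(\gamma_B(t))=g_B^\pm(t).$$

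Apply Theorem 9 to the lines, noting that $k/p=o(1)$. It gives polynomials $f^\pm$ of degree at most $D$ that agree with $\tilde f^\pm$ outside a fraction $o(1)$ of the points. For all but a fraction $o(1)$ of the views, $g_B^\pm$ and $f^\pm\circ\gamma_B$ then agree on more than half of $T$. Their degrees are at most $2D^3$, so

$$g_B^\pm=f^\pm\circ\gamma_B.\tag{22}$$

On a checking curve, (22) says that $f^\pm$ pass its check. Lemma 8(c) gives $f^+=f_a$ and $f^-=f_b$ with $a,b\in\Sigma$.

Finally, consider $d-\lambda(e(a)-e(b))$. The views satisfying (22) contribute $o(1)$ to its squared norm, by (19) and (21). The other views have probability $o(1)$, so they also contribute $o(1)$, by (19), (21), and (T1). The points $e(a)$ and $e(b)$ satisfy (18) exactly, and $d$ satisfies it with mean square error $o(1)$. Hence the point blocks contribute $o(1)$ as well. □

**Theorem 11.** *For every large $N$ one can compute a prime $p>2$ with the following property. Every nonempty set accepted by an arithmetic circuit over $\mathbb F_p$ with at most $N$ wires has a tester with a reader, constructible in time $N^{O(1)}$. These testers form a sound family.*

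*Proof.* Take $h=\lceil\log N\rceil$, $r=\lceil\log N/\log h\rceil$, $D=5hr$, and a prime $p\in[D^4,2D^4]$. Then $p=(\log N)^{O(1)}$ and $p^r=N^{O(1)}$.

Each $\Sigma_B$ is accepted by a circuit with at most $p^C$ wires, for an absolute constant $C$, since interpolation is linear and the check is quadratic. Apply Lemma 8 again to each of these circuits, over the same field, with

$$h'=2,\qquad r'=\lceil C\log_2p\rceil,\qquad D'=10r'.$$

Here $D'\to\infty$ and $D'=O(\log\log N)$, so $p\ge D'^4$ for large $N$. Each of these circuits has $p^{O(r')}=N^{o(1)}$ views. The admissible polynomials of such a view can be listed by examining at most

$$p^{2D'^3+1}=\exp\big(O((\log\log N)^4)\big)=N^{o(1)}$$

candidates. All sets involved are nonempty by (V1). Use Lemma 7 for the listed sets, and then Lemma 10 twice. □

## 4. Hardness of the ERM Model

Let $\Omega=\{1,2\}$, with equal probabilities. For $n=4m$, the first scenario will always be

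$$M(1)=\begin{pmatrix}0&I_m&0\\0&0&0\\0&0&I_{2m}\end{pmatrix},\qquad q(1)=0.\tag{23}$$

**Theorem 12.** *There are absolute constants $\kappa_0$ and $\varepsilon_0>0$ with the following property. Let a Boolean circuit decide membership in a set $S\subseteq\{0,1\}^l$ and compute an injective map $\varphi:S\to\{0,1\}^l$. From the circuit alone, one can compute a rational orthogonal projection matrix $M(2)$. From the circuit and $y\in\{0,1\}^l$, one can compute a rational vector $q(2)$ with $\|q(2)\|\le1$. Together with (23), these data satisfy the following.*

*(a) $M(\cdot)$ is a stochastic $P$-matrix with $\kappa\le\kappa_0$ and $\beta\le\sqrt2$.*

*(b) If $y\in\varphi(S)$, then (1) has exactly one solution.*

*(c) If $\theta(x)\le\varepsilon_0$ for some $x\ge0$, then $y\in\varphi(S)$, and $\varphi^{-1}(y)$ can be computed from any such rational $x$.*

*All computations take deterministic polynomial time.*

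*Proof.* Fix a binary code $\operatorname{Enc}$ of linear length with polynomial-time algorithms for encoding and for correcting a constant fraction of errors [19]. Let $\bar a$ be the string all of whose symbols are $2$, and put

$$\Sigma:=\{(\operatorname{Enc}(s),\operatorname{Enc}(\varphi(s))):s\in S\}\cup\{\bar a\}.\tag{24}$$

This set is accepted by an arithmetic circuit of polynomial size over any $\mathbb F_p$ with $p>2$. For the binary strings, the circuit checks that the symbols are binary, decodes, re-encodes, and compares. To include $\bar a$, put $t=a_1(a_1-1)/2$, multiply the previous outputs by $1-t$, and add the outputs $t(t-1)$ and $t(a_j-2)$ for all $j$.

Take the tester of Theorem 11. The label $N$ may be increased, so we may assume that it exceeds any fixed constant. Let $R'$ and $R''$ be the two halves of the reader, each with the mean square norm over its positions. Add the equations

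$$(R''z)_j=\delta_{\operatorname{Enc}(y)_j},\tag{25}$$

with uniform weights in $j$. The enlarged list of tests has

$$\nu_+(d)^2=\nu(d)^2+\|R''d\|^2,$$

which does not depend on $y$. We claim that, for an absolute constant $K$ and all large $N$,

$$\|d\|\le K\nu_+(d).\tag{26}$$

Otherwise there is a sequence with $N\to\infty$, $\|d\|=1$, and $\nu_+(d)\to0$. Soundness gives $d=\lambda(e(a)-e(b))+o(1)$, where $a\ne b$ and $\lambda$ is bounded away from zero. Since $\varphi$ is injective, the second halves of $a$ and $b$ differ in a constant fraction of their positions. Thus $\|R''d\|$ is bounded away from zero, a contradiction.

Let $m$ be the number of tests in the enlarged list. Choose rationals $\sigma_i\in[\sqrt{w_i},2\sqrt{w_i}]$ and write

$$\big((\sigma_iU_i(z))_i,(\sigma_iV_i(z))_i\big)=Lz+b^y\in\mathbf R^{2m}.\tag{27}$$

The matrix $L$ is independent of $y$ and is injective by (26). Condition (T1) gives $\|Ld\|=O(\|d\|)$ and $\|b^y\|=O(1)$. Define

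$$\Pi:=I-L(L^TL)^{-1}L^T,\qquad
M(2):=\frac12\begin{pmatrix}\Pi&-\Pi\\-\Pi&\Pi\end{pmatrix},\qquad
q(2):=\frac12\begin{pmatrix}-\Pi b^y\\\Pi b^y\end{pmatrix}.\tag{28}$$

Both $\Pi$ and $M(2)$ are orthogonal projections. Since $\theta$ is homogeneous of degree two in $(x,q)$, a final division of $q(2)$ by an absolute constant achieves $\|q(2)\|\le1$ and only changes $\varepsilon_0$.

Write $x=(x',x'')$, with $x'=(u,v)$, $u,v\in\mathbf R^m$, and $x''\in\mathbf R^{2m}$. Then

$$F(x,1)=(v,0,x''),\qquad F(x,2)=\tfrac12(g,-g),\qquad g:=\Pi(x'-x''-b^y).\tag{29}$$

(a) Both matrices have norm at most one, so $\beta^2\le2$. For a unit vector $x$, put

$$A_\omega^2:=\sum_i\mu\big(x_i,(M(\omega)x)_i\big)^2.$$

Then $A_1^2=\sum_i\mu(u_i,v_i)^2+\|x''\|^2$. The inequality $st\le\mu(s,t)\max\{|s|,|t|\}$ and the Cauchy-Schwarz inequality give

$$\tfrac12\|\Pi(x'-x'')\|^2=x^TM(2)x\le\sqrt2\,A_2.$$

Therefore $\|\Pi x'\|\le A_1+2\sqrt{A_2}$. Write $x'-\Pi x'=Ld$. By (5) and (27), $\nu_+(d)\le A_1+\|\Pi x'\|$. Using (26), we obtain

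$$1\le\|x''\|+\|\Pi x'\|+\|Ld\|=O\big(A_1+\sqrt{A_2}\big).$$

Hence $A_1^2+A_2^2$, and with it $\alpha$, is bounded below by a positive absolute constant.

(b) Let $a\in\Sigma$ have second half $\operatorname{Enc}(y)$. Put $x'=Le(a)+b^y$ and $x''=0$. Every test holds at $e(a)$, so $\min\{u,v\}=0$. Also $g=0$. By (29), $x$ solves (1). It is the only solution, by (a) and Proposition 3.

(c) Given $x$, compute $z:=(L^TL)^{-1}L^T(x'-b^y)$. At each position $j$, select the bit at which $(R'z)_j$ is larger, and decode the resulting word. We show that this procedure returns $\varphi^{-1}(y)$ eventually along every sequence of instances and points with $N\to\infty$ and $\theta(x)\to0$. This implies (c) for some absolute $\varepsilon_0>0$ and all large $N$.

The first scenario gives $\|\min\{u,v\}\|=o(1)$ and $\|x''\|=o(1)$. Since $|\min\{s,t\}|\ge\max\{-t,0\}$, the second gives $\|g\|=o(1)$. Therefore $Lz+b^y=x'+o(1)$, and

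$$\sum_iw_i\min\{U_i(z),V_i(z)\}^2=o(1).\tag{30}$$

In particular, (25) holds with mean square error $o(1)$.

Put $d:=z-e(\bar a)$. The point $e(\bar a)$ satisfies all the original tests, so (4) and (30) give $\nu(d)=o(1)$. Also $\|R''d\|=O(1)$, and thus $\|d\|=O(1)$ by (26). By (9), $d=\lambda(e(a)-e(b))+o(1)$ for some $\lambda\ge0$ and $a,b\in\Sigma$. Apply $R''$ and take the coordinate indexed by the symbol $2$. This gives

$$-1=\lambda\big(\mathbf 1[a=\bar a]-\mathbf 1[b=\bar a]\big)+o(1).$$

Hence $b=\bar a\ne a$ and $\lambda=1+o(1)$, so that $z=e(a)+o(1)$.

Write $a=(\operatorname{Enc}(s),\operatorname{Enc}(\varphi(s)))$. By (25), the codewords $\operatorname{Enc}(\varphi(s))$ and $\operatorname{Enc}(y)$ differ in a fraction $o(1)$ of their positions, so $\varphi(s)=y$. The word selected from $R'z$ differs from $\operatorname{Enc}(s)$ in a fraction $o(1)$ of its positions, so the decoder returns $s$. □

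Let *Gap-ERM* be the following promise problem. The input has two equally likely scenarios, the first given by (23). The matrix $M(2)$ is an orthogonal projection, $\|q(2)\|\le1$, and $\kappa\le\kappa_0$. The task is to distinguish $\min\theta=0$ from $\min\theta>\varepsilon_0$. Recall that *Unambiguous SAT* is satisfiability under the promise of at most one satisfying assignment.

**Corollary 13.** *(a) Gap-ERM and Unambiguous SAT are equivalent under polynomial-time many-one reductions. Thus Gap-ERM is NP-hard under randomized reductions.*

*(b) Unless NP = RP, no randomized polynomial-time algorithm finds $x\ge0$ with $\theta(x)\le\varepsilon_0$ on all solvable instances of Gap-ERM. In particular, none approximates (2) within any factor on this class, and none locates the solution within distance $\sqrt{\varepsilon_0/2}$.*

*(c) If Gap-ERM can be decided in polynomial time with an oracle that solves LCPs with $P$-matrices, then the polynomial hierarchy collapses.*

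*Proof.* (a) Apply Theorem 12 with $S$ the set of satisfying assignments, $\varphi\equiv0$, and $y=0$. Under the promise, $\varphi$ is injective. Conversely, a solution of (1) is unique when $\kappa<\infty$. It is then the only point of a rational polyhedron, so it has polynomial size. Written in lowest terms, it is a unique witness, and the parsimonious Cook-Levin reduction applies.

The reduction of [12] maps an unsatisfiable formula to an unsatisfiable one. It maps a satisfiable formula to a uniquely satisfiable one with inverse polynomial probability. This gives the last assertion.

(b) Running such an algorithm with a time limit and evaluating $\theta$ decides Gap-ERM with one-sided error. By (a) and [12], NP = RP. The remaining assertions follow from $\min\theta=0$ and $\beta\le\sqrt2$.

(c) We give an Arthur-Merlin protocol for unsatisfiability. Arthur applies the reductions in (a) polynomially many times, independently. For each resulting instance, Merlin supplies a rejecting run of the oracle algorithm, and Arthur verifies the LCP solutions by substitution. If the formula is unsatisfiable, all these runs exist. If it is satisfiable, then with high probability one instance is solvable and satisfies the promise. On that instance every verified run accepts, because $P$-matrix LCPs have unique solutions. Thus coNP $\subseteq$ AM, and the hierarchy collapses by [20]. □

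By the comparison in [4], the error bound (3) and the gap persist for the Fischer-Burmeister residual, with different absolute constants.

## 5. A Convex Method for Solving the ERM Model

Theorem 12 requires $\kappa_0$ to be large enough. We now show that, for $\kappa\le3$, the rows of the scenarios can be reweighted so that the EV matrix becomes positive definite. The argument combines the duality used for diagonal stability [21] with Gaussian rounding as in [22]. Put

$$K_*:=\frac{2(\pi+2)}{\pi-2}=9.0077\ldots$$

**Lemma 14.** *Centered jointly Gaussian variables $s$ and $t$ satisfy*

$$K_*\,\mathbf E\mu(s,t)^2\le\mathbf E\max\{s^2,t^2\}+21\max\{\mathbf E[st],0\}.\tag{31}$$

*Proof.* Let $\sigma^2$ and $\tau^2$ be the variances. If one is at least $K_*$ times the other, then (31) is immediate. Otherwise $\sigma^2+\tau^2\le4\sigma\tau$.

Write $s=\sigma\varrho\sin\phi$ and $t=\tau\varrho\sin(\psi-\phi)$. Here $\phi$ is a uniform angle, $\varrho$ is independent of it with $\mathbf E\varrho^2=2$, and $\psi\in[0,\pi]$ satisfies $\mathbf E[st]=-\sigma\tau\cos\psi$. Modulo $\pi$, we have $st>0$ exactly for $\phi\in(0,\psi)$.

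Bound $\mu^2$ above by $s^2$ on $(0,\psi/2)$ and by $t^2$ on $(\psi/2,\psi)$. Bound the maximum below by $s^2$ on $(\psi/2,(\psi+\pi)/2)$ and by $t^2$ on $((\psi-\pi)/2,\psi/2)$. Integration gives

$$K_*\mathbf E\mu^2-\mathbf E\max\{s^2,t^2\}\le\frac{\sigma^2+\tau^2}{2\pi}\,\Lambda(\psi),\qquad
\Lambda(\psi):=K_*(\psi-\sin\psi)-\pi-2\sin\psi.$$

The function $\Lambda$ is convex on $[0,\pi]$, with $\Lambda(0)<0$ and $\Lambda(\pi/2)=0$. It is therefore nonpositive on $[0,\pi/2]$. On $[\pi/2,\pi]$ we have $\Lambda'\le21$, so

$$\Lambda(\psi)\le21\Big(\psi-\frac\pi2\Big)\le-\frac{21\pi}2\cos\psi.$$

Both cases give (31). □

**Proposition 15.** *If $\kappa\le3$, there are diagonal matrices $W(\omega)$ with entries in $[0,1]$ such that*

$$d^T\mathbf E[W(\omega)M(\omega)]d\ge\gamma\|d\|^2\quad\text{for all }d,\qquad\gamma:=10^{-5}.\tag{32}$$

*They can be found in polynomial time.*

*Proof.* By the minimax theorem, the largest attainable constant in (32) is

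$$\min_{C\succeq0,\ \operatorname{tr}C=1}\ \mathbf E\sum_i\max\{(M(\omega)C)_{ii},0\}.$$

Given $C$, take a centered Gaussian vector $d$ with covariance $C$. Apply Lemma 14 to each pair $(d_i,(M(\omega)d)_i)$, sum over $i$, and average over $\omega$. By (6), the displayed quantity is at least

$$\frac{K_*\alpha^2-\beta^2}{21}\ge\frac{K_*-9}{21\cdot9}>4\gamma,$$

where we used $\alpha\ge\beta/3\ge1/3$. The least eigenvalue of the symmetric part of $\mathbf E[WM]$ is a concave function of $W$ on a cube. The ellipsoid method maximizes it to accuracy $\gamma$ in polynomial time [23]. □

*Algorithm 16.*

*Step 1.* Compute $W(\cdot)$ satisfying (32).

*Step 2.* In the variables $x$ and $\rho(\omega)\in\mathbf R^n$, minimize

$$G(x,\rho):=\mathbf E\big[(x-\rho(\omega))^TW(\omega)(F(x,\omega)-\rho(\omega))\big]+\frac8\gamma\,\mathbf E\|\rho(\omega)\|^2\tag{33}$$

subject to $x\ge0$, $\rho(\omega)\le x$, and $\rho(\omega)\le F(x,\omega)$ for all $\omega$.

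*Step 3.* Return the component $\hat x$ of a minimizer.

**Theorem 17.** *If $\kappa\le3$, Algorithm 16 runs in polynomial time, and*

$$\theta(\hat x)\le(1+12/\gamma)^2\min_{x\ge0}\theta(x).\tag{34}$$

*In particular, it finds the solution of (1) whenever there is one.*

*Proof.* Write $\|\rho\|^2=\mathbf E\|\rho(\omega)\|^2$. Since $\beta\le3$, the quadratic part of $G$ at $(d,\rho)$ is at least

$$\gamma\|d\|^2-4\|d\|\|\rho\|+\frac8\gamma\|\rho\|^2\ge\frac\gamma2\|d\|^2.$$

Thus (33) is a convex quadratic program. It is feasible and its objective is nonnegative on the feasible set, so a minimizer $(\hat x,\hat\rho)$ exists and can be computed in polynomial time [24].

For any $x\ge0$, the choice $\rho=\Phi(x,\cdot)$ is feasible and makes the first term of (33) vanish. Optimality gives

$$\frac\gamma2\|x-\hat x\|^2\le G(x,\rho)-G(\hat x,\hat\rho)\le\frac8\gamma\theta(x).$$

By (7), $\sqrt{\theta(\hat x)}\le\sqrt{\theta(x)}+3\|x-\hat x\|\le(1+12/\gamma)\sqrt{\theta(x)}$. □

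## 6. Conclusions

For a deterministic LCP, a well-conditioned $P$-matrix yields uniqueness, an error bound, and a polynomial-time algorithm. For the stochastic problem, uniqueness and the error bound survive whenever a solution exists. Unless NP = RP, the algorithm does not, even with two scenarios and an error bound independent of the dimension. The reason is that such problems can encode the inversion of any injective circuit. On the other hand, for $\kappa\le3$ a reweighted convex model solves (1) and approximates the ERM model within a constant factor. We have not computed the constant $\kappa_0$, and the complexity for $3<\kappa<\kappa_0$ remains open.
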